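# Complex Directional Fibers Connect All Fixed Points of Almost Every Recurrent tanh Network

Claude

*Autonomous unpublished manuscript*

***Abstract*— A directional fiber is a curve that contains every fixed point of a recurrent neural network. Katz and Reggia asked whether its direction can be chosen so that a traversal from the origin reaches all, or most, of those points. We settle this question for tanh networks. Over the real numbers the answer is no: on an open set of weight matrices with exponentially many attractors, no direction leads from the origin to any attractor. Over the complex numbers the answer is yes: the fiber is connected whenever the weights and direction satisfy finitely many explicit determinant inequalities, which hold for almost every choice. The proof also gives a complete path-following solver for networks with nonzero principal minors, although its worst-case path count is very large. As an application, we show that among generic networks, the steady-state response of one neuron to one scalar input, on any interval, determines the size of the network and all of its parameters up to relabeling and sign changes.**

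***Index Terms*— Analytic continuation, directional fibers, fixed points, identifiability, monodromy, recurrent neural networks.**

## I. Introduction

Fixed points hold the memories of a recurrent neural network (RNN) and organize its transient behavior [1], [2]. A local search can find one of them, but says little about where the others are. It would be very useful to have a single curve that leads from a known fixed point to all the rest.

Katz and Reggia [3] proposed such a curve. A *directional fiber* consists of the states whose update is parallel to a chosen vector $c$. It contains every fixed point and can be traced numerically from the origin. However, it may be disconnected. Their main open problem is whether this difficulty can be overcome by choosing $c$ well. They ask whether some direction always gives a connected fiber, whether a few directions together find most fixed points, and whether a random direction finds a large share. Their experiments suggested that one direction may be nearly sufficient for almost every network.

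For general maps, these curves are the Newton trajectories of Branin [4] and Smale [5]. It has long been known that such trajectories can miss solutions [6], and Diener [7] joined several of them into nets for this reason. Examples with general maps do not decide the question for RNNs, whose only nonlinearity acts on each coordinate separately and whose direction can be tuned at every neuron. Other global methods use subdivision [8] or a recursion through auxiliary systems [9].

For polynomial systems, passing to the complex numbers removes the difficulty. By Bertini's theorem, the preimage of a general line under a dominant algebraic map from an irreducible variety is irreducible [10]. Irreducibility is what allows monodromy solvers to generate all solutions from one [11]. The algebraic theory does not apply to a tanh network, whose complex fiber has infinitely many sheets and branch points.

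Here we prove a connectedness theorem for these transcendental curves. Under explicit conditions on the weights and direction, satisfied by almost every choice, the complex fiber is connected (Theorem 1). We then give two applications. The first is a solver that finds every fixed point when the principal minors of the weight matrix are also nonzero (Theorem 2). The second is that, among generic networks, one neuron's steady-state response determines the whole network (Theorem 3). This is a recurrent counterpart of Fefferman's theorem for feedforward networks [12], [13]. Finally, we show that the passage to complex states is necessary. All three of the possibilities raised in [3] fail for real fibers on an open set of weight matrices (Theorem 4).

These results concern what fibers can reach. We make no claim that the solver is fast.

## II. Theoretical Groundwork

### A. Notation

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\mathrm i$ for the imaginary unit. For $S\subseteq\{1,\dots,N\}$, the complement is $\bar S$, and $u_S$ and $W_{SS}$ are the corresponding subvector and principal submatrix. The function $\sigma=\tanh$ acts coordinatewise. Its poles are the odd multiples of $\mathrm i\pi/2$.

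A network has weights $W\in\mathbb R^{N\times N}$, biases $b\in\mathbb R^N$, and update $v\mapsto\sigma(Wv+b)$. The model of [3] has $b=0$. We put
$$f(v)=\sigma(Wv+b)-v .$$
A fixed point is a zero of $f$, and is real unless we say otherwise. It is *nondegenerate* if $Df$ is invertible there. It is an *attractor* if the Jacobian of the update has spectral radius below 1, and *unstable* if that radius exceeds 1.

### B. Complex Directional Fibers

*Definition 1:* For $c\in\mathbb R^N-\{0\}$, the *complex directional fiber* is
$$\Gamma^{(c)}_{\mathbb C}=\{(v,\alpha)\in\mathbb C^N\times\mathbb C: f(v)=\alpha c\},$$
where points at which $f$ has a pole are excluded. Its real points form the *real fiber* $\Gamma^{(c)}$ of [3].

Every fixed point lies on both fibers, at $\alpha=0$. Set $d=-Wc$. The substitution $u=Wv+b$, with inverse $v=\sigma(u)-\alpha c$, turns the fiber equation into
$$u=W\sigma(u)+b+\alpha d. \tag{1}$$
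Thus a fiber is also the set of steady states of the network under a scalar input $\alpha$ with input weights $d$.

*Definition 2:* For $i\in S$, let $\Delta_{S,i}$ be the determinant of $W_{SS}$ with column $i$ replaced by $d_S$. The pair $(W,d)$ is *admissible* if every $\Delta_{S,i}$ is nonzero.

*Theorem 1:* If $(W,-Wc)$ is admissible, then $\Gamma^{(c)}_{\mathbb C}$ is path connected, for every bias $b$.

If the principal minors of $W$ are nonzero, admissibility excludes only finitely many hyperplanes of directions $c$. For $N\ge2$ the same is true if just the principal minors of order at least two are nonzero. The theorem therefore covers almost every dense matrix, almost every symmetric matrix, and almost every matrix of either kind with zero diagonal. It also covers almost every matrix on any wiring diagram that includes all self-connections.

The conditions with $|S|=1$ say that $Wc$ has no zero entry, which is the requirement behind the stopping rule in [3]. Some such condition is needed. If $W$ is diagonal, $b=0$, $W_{11}>1$, and $c_1=0$, then $v_1$ is confined to a discrete set with at least three elements, and the fiber is disconnected.

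We call the complex fiber *smooth* if the Jacobian of (1) in $(u,\alpha)$ has rank $N$ at each of its points.

*Proposition 1:* Fix $b$. For almost every $W$, all real and complex fixed points are nondegenerate. For almost every $(W,d)$, the complex fiber is smooth.

The first statement confirms a conjecture in [3]. By the second statement and Theorem 1, the fiber is almost always one connected Riemann surface. The local solution $v(\alpha)$ through any fixed point can then be continued analytically, around a closed loop in the $\alpha$-plane, to any other fixed point.

### C. Structure of the Complex Fiber

We now state the four facts from which Theorem 1 follows. Propositions 1–4 are proved in Appendix A, and Proposition 5 and Theorem 1 in Appendix B. Throughout this subsection, $(W,d)$ is admissible and all principal minors of $W$ are nonzero. Appendix B removes the second assumption.

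Let $G=\{(u,y)\in\mathbb C^2:y=\sigma(u)\}$, a connected, closed, smooth curve. For $x=(u,y)\in\mathbb C^{2N}$, define the linear map
$$\Phi x=u-Wy .$$
By (1), the complex fiber is homeomorphic to
$$X=\{x\in G^N:\Phi x\in b+\mathbb Cd\}.$$

Far from the origin, $G$ resembles a horizontal line where the neuron saturates, and a vertical line near a pole. We therefore also use the lines $H=\{y=0\}$ and $V=\{u=0\}$. A *model space* is a product $M\subset\mathbb C^{2N}$ of $N$ factors, each equal to $G$, $H$, or $V$.

Write $P_Sx=(u_S,y_{\bar S})$. Since $W_{SS}$ is invertible, the map $x\mapsto(\Phi x,P_Sx)$ has an inverse $L_S$, which is a real matrix. With $\kappa=\max_S\|L_S\|\ge1$, we have
$$\|x\|\le\kappa\max\{\|\Phi x\|,\|P_Sx\|\}. \tag{2}$$
Let $x^S=(u^S,y^S)=L_S(d,0)$. By Cramer's rule and the Schur complement formula,
$$y^S_i=-\frac{\Delta_{S,i}}{\det W_{SS}}\quad(i\in S),\qquad u^S_j=\frac{\Delta_{S\cup\{j\},j}}{\det W_{SS}}\quad(j\notin S),$$
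where the empty determinant is 1. Let $\mu>0$ be the least modulus of these real numbers over all $S$.

*Proposition 2 (confinement):* Let $x(t)$ be a path in a model space $M$, and let $\rho\ge6$. If $\Phi x(t)$ has diameter at most $\rho$, then $x(t)$ has diameter at most $\kappa(3\kappa)^N\rho$. The same implication holds for $\operatorname{Im}\Phi x(t)$ and $\operatorname{Im}x(t)$. In particular, $\Phi|_M$ has discrete level sets and is an open map.

Next we describe the fiber for large inputs. A *label* $(S,p)$ for $M$ consists of a set $S$, containing all $V$-coordinates and no $H$-coordinates, and a pole $p_i$ of $\sigma$ for each $G$-coordinate $i\in S$. Given a label, define
$$\eta_i(x)=\begin{cases}p_i+\operatorname{artanh}(1/y_i)&\text{for a $G$-coordinate } i\in S,\\ \sigma(u_i)&\text{for a $G$-coordinate } i\notin S,\\ 0&\text{otherwise.}\end{cases}$$

*Proposition 3 (large inputs):* Let $M$ be a model space, $b\in\mathbb C^N$, and $K\ge0$. Put
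$$R=\kappa\max\{\|b\|,K+2\},\qquad A=(R+2\kappa)/\mu,$$
and suppose $\operatorname{Re}\alpha\ge A$.

(a) For each label with $\|p\|\le K+1$, the map
$$x\mapsto L_S(b+\alpha d,\eta(x)) \tag{3}$$
is a contraction of the ball $\|x-\alpha x^S\|\le R$ into itself. Its fixed point $x_{S,p}(\alpha)$ lies in $M$ and depends holomorphically on $\alpha$. The differential of $\Phi|_M$ is invertible there.

(b) Every $x\in M$ with $\Phi x=b+\alpha d$ and $\|\operatorname{Im}u\|\le K$ is one of these points.

Describing distant solutions of exponential equations as perturbed lattice points is a familiar idea; see, for example, [14].

*Proposition 4 (branch points):* For every model space $M$ and every $b\in\mathbb C^N$, the points of $M\cap\Phi^{-1}(b+\mathbb Cd)$ at which $\Phi|_M$ is singular form a discrete set.

For $M=G^N$, we call the values of $\alpha$ at these points *branch values*. There are countably many. A path in the $\alpha$-plane that avoids them lifts uniquely to $X$ from any starting point above it. Indeed, lifts exist locally by the inverse function theorem. A lift on a half-open interval is bounded by Proposition 2, and its limit set is a connected subset of a discrete level set, so it converges and can be extended.

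For $N\ge2$, choose a linear surjection $Q:\mathbb C^N\to\mathbb C^{N-1}$ with kernel $\mathbb Cd$, and put $\Psi=Q\Phi$. The level sets of $\Psi$ on $G^N$ are the complex fibers for all possible complex biases.

*Proposition 5 (uniform local structure):* There are $r,\delta>0$ with the following properties.

(a) If $x,x'\in G^N$, $\Psi x=\Psi x'$, and $\|x-x'\|<r$, then $x$ and $x'$ lie in the same component of their level set.

(b) If $x\in G^N$ and $\|z-\Psi x\|<\delta$, then some $x'\in G^N$ satisfies $\Psi x'=z$ and $\|x'-x\|<r/4$.

The important point is that $r$ and $\delta$ do not depend on position. Components of a fiber can then be transported consistently as the bias changes. They cannot split or merge, even at infinity. Since the space of biases is simply connected and $G^N$ is connected, there can be only one component.

## III. Application to Recurrent Neural Networks

### A. A Complete Fiber-Based Solver

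Theorem 1 says that all fixed points are reachable, but a solver must also know when it has finished. Propositions 2 and 3 supply a finite list of paths on one fiber that accounts for every fixed point. As in polyhedral homotopy methods [15], the paths start from explicit asymptotic solutions.

**Algorithm 1** Complex Fiber Solver

SOLVE$(W,b,c)$

1. Rescale $c$ so that $d=-Wc$ has norm 1.
2. Set $K=7\kappa(3\kappa)^N$, and take $A$ from Proposition 3.
3. Draw $\tau$ uniformly from $(0,1)$.
4. For each label $(S,p)$ of $G^N$ with $\|p\|\le K+1$:
   - compute $x_{S,p}(A+\mathrm i\tau)$ by iterating (3);
   - follow $X$ from this point as $\alpha$ moves along the segment to 0;
   - record the endpoint $y$ if it is real.
5. Return the recorded points.

*Theorem 2:* Suppose that all principal minors of $W$ are nonzero and $(W,-Wc)$ is admissible. For all but countably many $\tau$, SOLVE follows at most $K^N$ paths, each of which is nonsingular for $\alpha\ne0$ and converges as $\alpha\to0$. Their real endpoints are exactly the fixed points of the network, including any degenerate ones.

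The proof is in Appendix C. The statement concerns exact paths, and we do not analyze their discretization. By Theorem 1, all the starting points lie in the same component as the origin when $b=0$.

### B. Identifying a Network From One Neuron

Connectedness has a second consequence: a small piece of the fiber carries information about the whole network. Regard $(W,b,d)$ as a network driven by a scalar input as in (1). A *response curve* is a function $\alpha\mapsto\sigma(u_1(\alpha))$, where $u(\alpha)$ is a continuous real solution of (1) on a nonempty open interval. It may belong to any branch of steady states.

*Definition 3:* The network $(W,b,d)$ is *generic* if:

1. its principal minors are nonzero and $(W,d)$ is admissible;
2. its complex fiber is smooth;
3. $d_1,\dots,d_N$ are linearly independent over $\mathbb Q$;
4. $W_{1,S}W_{SS}^{-1}k\ne0$ for every nonempty $S\not\ni1$ and every vector $k$ of odd integers.

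For each $b$, almost every $(W,d)$ is generic. This follows from Proposition 1, since the other conditions exclude countably many proper algebraic sets.

*Theorem 3:* If two generic networks $(W,b,d)$ and $(W',b',d')$ have a response curve in common, then they have the same number of neurons, and
$$W'=\Pi W\Pi^{T},\qquad b'=\Pi b,\qquad d'=\Pi d$$
for a signed permutation matrix $\Pi$ that fixes the first coordinate.

The proof is in Appendix C. The use of analytic continuation to identify a tanh network is due to Fefferman [12]. His theorem and its extension in [13] treat feedforward networks, whose responses are single valued. Earlier results for recurrent networks use responses to time-varying inputs [16]. Here only steady states are observed. The response is multivalued, and Theorem 1 lets us pass from the observed branch to one on which the weights can be read off.

## IV. Comparison With Real Fibers

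We now return to the model of [3], with $b=0$ and real states.

*Theorem 4:* There are absolute constants $n_0$ and $C$ such that the following hold.

(a) Let $N\ge n_0$ and $m=\lfloor(N-n_0)/2\rfloor$. There is a nonempty open set of $N\times N$ matrices $W$ for which the network has at least $3^m$ fixed points, all nondegenerate, and at least $2^m$ attractors. For each such $W$, at most $C$ fixed points lie in the union, over **all** $c\neq0$, of the components of $\Gamma^{(c)}$ through the origin. All of those are unstable.

(b) For $N=6m$ with $m\geq1$, there is a nonempty open set of matrices for which every real fiber has at least $2^m$ components that contain attractors.

Part (a) refutes each of the three possibilities in [3], even if their requirements are imposed only for almost every network. Part (b) shows that a traversal of one real fiber may need exponentially many starting points. For almost every matrix in either open set, Theorem 1 nevertheless connects all the fixed points through complex states.

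The proof, in Appendix D, starts from a five-neuron network with a degenerate fixed point that is an isolated point of every real fiber. A small perturbation turns this point into an attractor that no fiber can join to the origin. The remaining neurons make every other attractor depend on it.

## V. Discussion

We have shown that the obstacle to fiber traversal identified in [3] is real in both senses of the word. It persists under perturbation of the weights and under every choice of direction, yet it disappears for almost every network once complex states are allowed. The same connectedness makes a generic network identifiable from the steady states of one neuron.

Several questions remain open. The path bound in Theorem 2 is very large and depends on the conditioning of all principal submatrices. It would be valuable to know how long the connecting paths are for typical weights, and whether a monodromy search from the origin, as in [11], performs well in practice. Our admissibility condition excludes low-rank matrices and many networks with missing self-connections. Theorem 3 is a uniqueness statement and gives no tolerance to noise. Finally, the open sets in Theorem 4 may be small, so that theorem does not determine what real fibers reach in typical random networks.

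## Appendix A
## Properties of Complex Fibers

We use standard facts about complex analytic sets [17]. Their components are path connected, compact analytic subsets of $\mathbb C^n$ are finite, and a holomorphic map with discrete level sets between manifolds of equal dimension is open.

*Proof of Proposition 1:* Consider the complex solutions $(u,\alpha,W,d)$ of (1) with $(\sigma(u),\alpha)\ne0$. They form a manifold, because the equations have full rank in $(W,d)$. A solution at which the Jacobian in $(u,\alpha)$ has rank below $N$ is a critical point of the projection to $(W,d)$.

The critical values of a holomorphic map lie in countably many complex submanifolds of positive codimension. This follows by stratifying the critical set into manifolds on which the map has constant rank. Each such submanifold meets the real parameter space in a null set.

If instead $(\sigma(u),\alpha)=0$, then $u=b$ is real, so $u=b=0$. This point is nonsingular whenever $I-W$ is invertible. This proves the second statement. The same argument with $\alpha$ held at 0 and projection to $W$ proves the first. □

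*Proof of Proposition 2:* If $|\sigma(u)|\ge2$, then
$$u=p+\operatorname{artanh}(1/\sigma(u)),\qquad |u-p|<1, \tag{4}$$
for a unique pole $p$. Call coordinate $i$ *pinned* on a path if its factor is $V$, or if its factor is $G$ and $|y_i|>2$ throughout. By (4) and continuity, $u_i$ then has diameter at most 2.

Let $B_m=\kappa(3\kappa)^m\rho$. We show by induction that a path with at most $m$ unpinned $G$-coordinates has diameter at most $B_m$. Let $S$ be the set of pinned coordinates. For $m=0$, apply (2) to the difference of any two points on the path.

Now let $m\ge1$. Suppose that an unpinned $G$-coordinate has $|y_i(t_0)|>B_{m-1}+3$. On any closed interval containing $t_0$ on which $|y_i|>2$, the inductive hypothesis applies and gives $|y_i|>3$. By continuity, $|y_i|>2$ on the whole path, which is a contradiction. Hence $|y_i|\le B_{m-1}+3$ for all $i\notin S$. By (2), the diameter is at most
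$$\kappa(2B_{m-1}+6)\le3\kappa B_{m-1}=B_m .$$

For imaginary parts, define pinning by $|\operatorname{Im}y_i|>2$, which still permits the use of (4). Since $W$ is real, $\Phi(\operatorname{Im}x)=\operatorname{Im}\Phi x$, and the same induction applies to $\operatorname{Im}x$.

Finally, each component of a level set of $\Phi|_M$ is a bounded, closed analytic set, and hence a point. □

*Proof of Proposition 3:* On the stated ball, $|y_i|\ge2\kappa$ for $i\in S$, and $|\operatorname{Re}u_j|\ge2\kappa$ for $j\notin S$. We use the bounds
$$|\sigma(u)|\le\coth|\operatorname{Re}u|,\qquad |\sigma'(u)|\le\sinh^{-2}|\operatorname{Re}u|,\qquad \left|\tfrac{d}{dy}\operatorname{artanh}(1/y)\right|\le\frac1{|y|^2-1}.$$
They give $\|\eta\|\le K+2$ and $\|D\eta\|\le1/(4\kappa^2-1)\le1/(3\kappa)$. The right side of (3) equals $\alpha x^S+L_S(b,\eta(x))$. So (3) preserves the ball and contracts it by a factor of $1/3$.

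Its fixed point satisfies $\Phi x=b+\alpha d$ and $P_Sx=\eta(x)$, and the latter equations define $M$ nearby. A tangent vector $\xi$ with $\Phi\xi=0$ therefore obeys
$$\|\xi\|\le\kappa\|D\eta\,\xi\|\le\|\xi\|/3,$$
so $\xi=0$. Holomorphic dependence follows from the inverse function theorem. This proves (a).

For (b), let $S$ consist of the $V$-coordinates and the $G$-coordinates with $|\operatorname{Re}u_i|\le1$. Since $\coth 1<2$, we have $\|P_Sx\|\le K+2$. By (2), $x$ lies in the ball around $\alpha x^S$. Thus $|y_i|\ge2$ on $S$, and (4) supplies poles with $|p_i|\le K+1$. For this label, $x$ is fixed by (3). □

*Proof of Proposition 4:* The set in question is analytic, and $\alpha$ has discrete level sets on it. If it is not discrete, it contains a closed irreducible analytic curve $Y$, on which $\alpha$ is an open map. Fix $x_0\in Y$, lying above $\alpha_0$.

Let $\Omega$ be any bounded open rectangle containing $\alpha_0$ and contained in the strip $|\operatorname{Im}(\alpha-\alpha_0)|<1$. Let $Y'$ be the component of $Y\cap\alpha^{-1}(\Omega)$ through $x_0$. By Proposition 2, $Y'$ is bounded. Its image is therefore closed in $\Omega$ as well as open, so it equals $\Omega$.

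Since $d$ is real, $\operatorname{Im}\Phi$ has diameter at most $2\|d\|$ on $Y'$. Proposition 2 then gives a bound $\|\operatorname{Im}u\|\le K$ on $Y'$, with $K$ independent of $\Omega$. Extending $\Omega$ to the right produces a point of $Y$ with this bound and with $\operatorname{Re}\alpha\ge A$. By Proposition 3, that point is nonsingular, a contradiction. □

## Appendix B
## Connectedness

We use the following case of Hamm's theorem on isolated complete intersection singularities [18], [19]. Let $N\geq2$, and let $h:(\mathbb C^N,0)\to(\mathbb C^{N-1},0)$ be holomorphic. Suppose $Dh$ has rank $N-1$ at every point of $h^{-1}(0)-\{0\}$ near 0. Then for every sufficiently small closed Euclidean ball $B$ centered at 0, the curve $h^{-1}(0)$ is transverse to $\partial B$, and $h^{-1}(z)\cap B$ is connected for all regular values $z$ sufficiently close to 0.

*Lemma 1:* Let $h$ be as above, and let $h_n$ be open holomorphic maps converging to $h$ uniformly near 0. Suppose $\xi_n,\xi_n'\to0$ and $h_n(\xi_n)=h_n(\xi_n')$. Then, for large $n$, these two points lie in the same component of a level set of $h_n$.

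*Proof:* Fix a ball $B$ as in Hamm's theorem, and put $h_{n,t}=h+t(h_n-h)$ for complex $|t|<2$. Transversality is an open condition. Hence there is $\varepsilon>0$ such that, for large $n$, the restriction of $h_{n,t}$ to $\partial B$ is a submersion wherever $\|h_{n,t}\|<\varepsilon$.

Consider the map $(\xi,t)\mapsto(h_{n,t}(\xi),t)$, with $\xi\in B$, over the polydisc $\|z\|<\varepsilon$, $|t|<2$. It is proper and has no critical points on $\partial B$. By Remmert's proper mapping theorem and Sard's theorem, its critical values form a proper analytic subset of the polydisc. The complement is connected, so Ehresmann's theorem shows that all regular level sets are diffeomorphic. Those at $t=0$ with small $z$ are connected. Hence all of them are connected.

For large $n$, the value $z_n=h_n(\xi_n)$ has norm below $\varepsilon$. Choose regular values of $h_n$ tending to $z_n$. Because $h_n$ is open, their level sets in $B$ contain points tending to $\xi_n$ and to $\xi_n'$. A Hausdorff limit of these compact connected sets is a connected subset of $h_n^{-1}(z_n)$ containing both points. □

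*Proof of Proposition 5:* We first describe the local limits of $G$. Given points $(u_n,y_n)\in G$, pass to a subsequence on which $y_n$ converges or $|y_n|\to\infty$.

If $y_n\to y_\infty$, parameterize displacements along $G$ by
$$\zeta\mapsto\left(\zeta,\ \frac{y_n+\sigma(\zeta)}{1+y_n\sigma(\zeta)}-y_n\right).$$
These maps converge uniformly on a small disc. The limit is a translated chart of $G$ if $y_\infty\ne\pm1$, and a chart of $H$ otherwise. If $|y_n|\to\infty$, use instead
$$\zeta\mapsto\left(\operatorname{artanh}\frac1{y_n+\zeta}-\operatorname{artanh}\frac1{y_n},\ \zeta\right),$$
which converges to a chart of $V$. In either case, points of $G$ at distance $o(1)$ from $(u_n,y_n)$ have parameters $\zeta=o(1)$. In the second case this follows from (4).

Taking products, every sequence $x_n\in G^N$ has a subsequence with charts $x_n+\varphi_n$ of $G^N$ on a fixed polydisc, such that $\varphi_n(0)=0$ and $\varphi_n\to\varphi$ uniformly. Here $x_\infty+\varphi$ is a chart of some model space at some point $x_\infty$.

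Suppose (a) fails for every $r$. Then there are pairs $x_n,x_n'$ in different components of a common level set, with $\|x_n-x_n'\|\to0$. Take the charts above, and set $h_n=\Psi\varphi_n$ and $h=\Psi\varphi$. The maps $h_n$ are open by Proposition 2. Proposition 4, with $b=\Phi x_\infty$, shows that $h$ satisfies the hypothesis of Hamm's theorem. Lemma 1 now joins $x_n$ to $x_n'$ for large $n$, a contradiction.

Fix $r$ as in (a), and suppose (b) fails for every $\delta$. Then there are $x_n\in G^N$ and $e_n\to0$ in $\mathbb C^N$ such that $\Psi x_n+Qe_n$ is not attained within distance $r/4$ of $x_n$. By Proposition 2, $\Phi\varphi$ has an isolated zero at 0. By Rouché's theorem in several variables, $\Phi\varphi_n-e_n$ has a zero in any prescribed small ball when $n$ is large. This is again a contradiction. □

*Proof of Theorem 1:* If $N=1$, then $X=G$. So assume $N\ge2$.

We may assume that the principal minors of $W$ are nonzero. Replacing $W$ by $W+dw^T$, with $w\in\mathbb R^N$, changes neither the set $X$ nor the determinants $\Delta_{S,i}$. The new principal minors are
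$$\det W_{SS}+\sum_{i\in S}w_i\Delta_{S,i},$$
and these are all nonzero for a generic $w$.

Let $\mathcal C(z)$ be the set of components of $G^N\cap\Psi^{-1}(z)$. For $\|z-z'\|<\delta$, define a map $\Theta_{z'z}:\mathcal C(z)\to\mathcal C(z')$ as follows. Given a component $Y$, choose $x\in Y$. Choose $x'$ above $z'$ with $\|x'-x\|<r/4$, and take the component of $x'$.

Two choices of $x$ within $r/2$ of each other give points $x'$ within $r$ of each other. By Proposition 5(a), these lie in the same component. Since $Y$ is connected, $\Theta_{z'z}$ is well defined. Clearly $\Theta_{zz}$ is the identity. If $z,z',z''$ are pairwise within $\delta$, then
$$\Theta_{z''z'}\Theta_{z'z}=\Theta_{z''z}, \tag{5}$$
because the two sides are represented by points within $3r/4$ of each other.

Consider a closed chain $z_0,z_1,\dots,z_m=z_0$ with steps below $\delta/2$. Shrink it linearly to $z_0$, in stages that move each vertex by less than $\delta/2$. Each quadrilateral between consecutive stages has diameter below $\delta$. By (5), the composite of the maps $\Theta$ around the chain is the same at every stage. It is therefore the identity.

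Now let $x,\tilde x\in X$. Since $G^N$ is path connected, there are points $x=x_0,\dots,x_m=\tilde x$ in $G^N$ with
$$\|x_{k+1}-x_k\|<r/4,\qquad \|\Psi x_{k+1}-\Psi x_k\|<\delta/2 .$$
The map $\Theta$ sends the component of $x_k$ to that of $x_{k+1}$. The chain $\Psi x_k$ is closed, so $x$ and $\tilde x$ lie in the same component of $X$. □

## Appendix C
## Completeness and Identifiability

*Proof of Theorem 2:* Each nonzero branch value lies on the segment from 0 to $A+\mathrm i\tau$ for at most one $\tau$. Exclude those countably many values of $\tau$. Each path then exists uniquely for $\alpha\ne0$. It is bounded by Proposition 2, and its limit set at $\alpha=0$ is connected and discrete, so it converges. A real endpoint $y$ satisfies $y=\sigma(Wy+b)$.

Conversely, let $x^*\in X$ correspond to a real fixed point. Since $\Phi|_{G^N}$ is open, there are points $x_n\to x^*$ in $X$ above nonzero points $\alpha_n\to0$ of the segment. Lift the segment from $x_n$ to $A+\mathrm i\tau$. Along this lift, $\operatorname{Im}\Phi$ has diameter at most 1. Proposition 2 gives
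$$\|\operatorname{Im}x\|\le\|\operatorname{Im}x_n\|+6\kappa(3\kappa)^N\le K$$
for large $n$. By Proposition 3(b), the lift ends at a starting point of SOLVE. There are finitely many of these, so one path contains infinitely many $x_n$ and converges to $x^*$.

Each coordinate of a label has at most $2+2(K+1)/\pi\le K$ possibilities, which gives the path count. □

*Proof of Theorem 3:* The proof has three steps.

*Step 1: Passing to a saturated branch.* Let $X$ and $X'$ be the two complex fibers, and let $\Lambda$ be the union of their sets of branch values. Choose a point of the observed interval outside $\Lambda$. Near it, the two real solutions extend holomorphically and satisfy $u_1(\alpha)=u_1'(\alpha)$. Choose also a horizontal line $\operatorname{Im}\alpha=\tau$ that avoids $\Lambda$.

By Theorem 1 and smoothness, $X$ is a connected Riemann surface. It remains path connected after the countable set $\alpha^{-1}(\Lambda)$ is removed. We can therefore continue the observed branch to the branch with label $S=\emptyset$, and then follow that branch to the right along the chosen line. Lift the same $\alpha$-path to $X'$. The identity $u_1=u_1'$ persists under continuation.

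Along the line, $\operatorname{Im}u'$ is bounded by Proposition 2. By Proposition 3 and uniqueness of lifts, the lift in $X'$ eventually coincides with a branch $x'_{S,p}$. As $\operatorname{Re}\alpha\to\infty$, (3) gives
$$u_1=d_1\alpha+(\text{real constant})+o(1).$$
Since $d_1\ne0$, this is unbounded, so $1\notin S$. Then (3) also gives
$$u_1'=(\text{real constant})\,\alpha+(\text{real constant})+W'_{1,S}(W'_{SS})^{-1}p+o(1).$$
The slopes must agree, and hence so must the constant terms. The term involving $p$ is purely imaginary, so it vanishes. Condition 4 of Definition 3 forces $S=\emptyset$. In particular, $d_1=d_1'$.

*Step 2: Recovering the input weights.* Change the signs of neurons so that all $d_j$ and $d_j'$ are positive. This treats the first neuron alike in both networks. Put
$$U=4W,\qquad z_j=\frac{1-\sigma(u_j)}2,\qquad E_j=e^{-2d_j\alpha},\qquad C_j=e^{-2(b+W\mathbf 1)_j},$$
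where $\mathbf 1$ is the all-ones vector. Equation (1) becomes
$$z_j=C_jE_j(1-z_j)\exp\big((Uz)_j\big). \tag{6}$$
Near $E=0$, this has a unique small holomorphic solution $z(E)$. Define $P(E)=(Uz(E))_1$. On the saturated branch,
$$u_1=d_1\alpha+(b+W\mathbf 1)_1-\tfrac12P(E).$$

Expanding $P$ gives an absolutely convergent series in the exponentials $e^{-2(n\cdot d)\alpha}$, indexed by nonzero vectors $n$ of nonnegative integers. The numbers $n\cdot d$ are distinct by condition 3, and only finitely many lie below any bound. The function therefore determines the exponents that occur and their coefficients.

The coefficient of $E_j$ is $U_{1j}C_j$. It is nonzero by condition 1 if $j=1$, and by condition 4 with $S=\{j\}$ otherwise. Hence the $d_j$ are precisely the occurring exponents that are not sums of two or more occurring exponents. It follows that $N=N'$ and, after a relabeling that fixes the first neuron, $d=d'$ and $P=P'$.

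*Step 3: Recovering the remaining parameters.* Set all variables except $E_j$ to zero. Lagrange inversion in (6) shows that the coefficients $a_1,a_2,a_3$ of $E_j,E_j^2,E_j^3$ in $P$ satisfy
$$a_1=U_{1j}C_j,\qquad \frac{a_2}{a_1}=C_j(U_{jj}-1),\qquad \frac{a_3}{a_1}=C_j^2\,\frac{3(U_{jj}-1)^2-1}{2}.$$
Thus $C_j^2=3(a_2/a_1)^2-2a_3/a_1$. This determines $C_j>0$, and then $U_{jj}$ and $U_{1j}$.

On the same coordinate axis, $s=z_j$ is now a known, locally invertible function of $E_j$. For $k\ne j$, differentiating (6) gives, on that axis,
$$\frac{\partial P}{\partial E_k}=C_k\,e^{U_{kj}s}\left(U_{1k}+\frac{U_{1j}U_{jk}\,s(1-s)}{1-U_{jj}\,s(1-s)}\right).$$
The factor in parentheses is a nonzero rational function of $s$. Comparing the two networks shows that $e^{(U_{kj}-U'_{kj})s}$ is rational, so $U_{kj}=U_{kj}'$. Hence $W=W'$, and the equalities $C_j=C_j'$ give $b=b'$. □

## Appendix D
## Attractors Hidden From Every Real Fiber

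All quantities in this appendix are real. Define a linear map on $\mathbb R^5$ by
$$Js=(s_4,\ s_5,\ -s_4-s_5,\ \lambda,\ -\lambda),\qquad \lambda=s_1+s_2+s_3 .$$
One checks that $J^3=0$ and $\mathbf 1^TJ=0$. Put
$$v^*=\tfrac13\mathbf 1,\qquad u^*=\sigma^{-1}(v^*),\qquad W_0=\tfrac98I-J,\qquad a=u^*-W_0v^*,$$
and let $F(u)=u-W_0\sigma(u)-a$. The vector $a$ is nonzero, since $\mathbf 1^Ta=5(\tfrac12\ln2-\tfrac38)$. Writing $\sigma(u)=v^*+s$, we have
$$F_i=q(s_i)+(Js)_i,\qquad q(s)=\sigma^{-1}(\tfrac13+s)-\sigma^{-1}(\tfrac13)-\tfrac98s .$$
With $w=3s/4$, the expansion of $\frac12\ln\frac{1+w}{1-2w}$ gives
$$q=\tfrac34w^2\left(1+2w+\tfrac52w^2+\tfrac{22}5w^3+\cdots\right). \tag{7}$$

*Lemma 2:* For every line $\ell\subset\mathbb R^5$ through 0, the point $u^*$ is isolated in $F^{-1}(\ell)$.

*Proof:* Near 0, $q(s)$ is positive for $s\ne0$ and comparable to $s^2$. The identity $F_1+F_2+F_3=q(s_1)+q(s_2)+q(s_3)$ gives $q(s_i)\le3\|F\|$ for $i\le3$. The first two equations then give $|s_4|,|s_5|\le4\|F\|$. In particular, $F\ne0$ for small $s\ne0$.

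Suppose that $F=\alpha d$ along a sequence of nonzero $s\to0$, with $d\neq0$ fixed. Passing to a subsequence and changing the sign of $d$ if needed, we may assume $\alpha>0$ and $\alpha\to0$. We have
$$\alpha(d_4+d_5)=q(s_4)+q(s_5)=O(\alpha^2).$$
So $d_4+d_5=0$, and consequently $s_4=s_5=0$. The remaining equations are
$$q(s_i)=\alpha d_i\quad(i\le3),\qquad s_1+s_2+s_3=\alpha d_4 .$$

Let $g$ be the local inverse of $w\mapsto w(1+2w+\frac52w^2+\cdots)^{1/2}$, using the series in (7). Along a further subsequence, $w_i=g(t_i\sqrt\alpha)$ for real constants $t_1,t_2,t_3$ that are not all zero. The analytic function
$$\sum_{i\le3}g(t_i\omega)-\tfrac34d_4\omega^2$$
has zeros accumulating at $\omega=0$, so it vanishes identically. But Lagrange inversion shows that the fourth Taylor coefficient of $g$ is
$$\tfrac14[w^3]\left(1+2w+\tfrac52w^2+\tfrac{22}5w^3\right)^{-2}=\tfrac14\left(-\tfrac{44}5+30-32\right)=-\tfrac{27}{10}.$$
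The coefficient of $\omega^4$ is thus $-\frac{27}{10}\sum t_i^4\ne0$, a contradiction. □

Since the model has no biases, we supply $a$ through an extra neuron, numbered 0, with a large self-weight $T$. The resulting six-neuron network has weight matrix
$$W_T=\begin{pmatrix}T&0\\ a&W_0\end{pmatrix}.$$
Write its input vector as $(u_0,u)$, and put $\beta=1-\sigma(u_0)$.

*Lemma 3:* There is $\varepsilon>0$ such that the following holds for all $T\ge1/\varepsilon$ and all $(d_0,d)\in\mathbb R\times\mathbb R^5$. Suppose a path $(u_0,u,\alpha)$ satisfies
$$|u_0-T\sigma(u_0)-\alpha d_0|\le\varepsilon,\qquad \|F(u)+\beta a-\alpha d\|\le\varepsilon \tag{8}$$
throughout, and starts with $\|u-u^*\|\le\varepsilon$ and $\beta\le\varepsilon$. Then $u_0>0$ throughout.

*Proof:* Otherwise, take counterexamples with $\varepsilon_n\to0$, $T_n\to\infty$, and directions $(d_{0,n},d_n)$. Stop each path when it first reaches $\|u-u^*\|=1$ or $\beta=1/2$, and project it to the coordinates $(u,\beta)$. Along a subsequence, these sets converge in the Hausdorff metric to a connected compact set $Z$. It contains $(u^*,0)$ and at least one other point.

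We may also assume that lines through 0 containing $d_n$ converge to a line $\ell$. By (8), every $(u,\beta)\in Z$ satisfies $F(u)+\beta a\in\ell$.

Suppose a point of $Z$ has $\beta>0$. At points converging to it, $u_0$ is bounded, so
$$\alpha_nd_{0,n}=-T_n(1-\beta+o(1)).$$
Thus $e_n=-T_nd_n/d_{0,n}$ is defined for large $n$, and $\alpha_nd_n=(1-\beta+o(1))e_n$. By (8), $e_n$ converges to a vector $e$ with
$$F(u)+\beta a=(1-\beta)e. \tag{9}$$
The vector $e$ does not depend on the chosen point of $Z$.

Since $Z$ is connected, $(u^*,0)$ is a limit of other points of $Z$. If infinitely many of them have $\beta>0$, then (9) forces $e=0$. Those points satisfy $F(u)=-\beta a\ne0$, contradicting Lemma 2 for the line $\mathbb Ra$. Otherwise, all but finitely many have $\beta=0$, $u\ne u^*$, and $F(u)\in\ell$. This also contradicts Lemma 2. □

*Proof of Theorem 4:* We construct a small core network and then attach further neurons to it.

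*The core.* Fix $\varepsilon$ from Lemma 3. Take $T$ large, and let $v_0^*$ be the positive solution of $v=\sigma(Tv)$. For a small $\gamma>0$, modify $W_T$ by replacing $W_0$ with $W_0-\gamma I$ and $a$ with $(a+\gamma v^*)/v_0^*$.

Then $(v_0^*,v^*)$ is a fixed point. The Jacobian of the update there is block triangular, with diagonal blocks
$$T\sigma'(Tv_0^*)\in(0,1)\qquad\text{and}\qquad(1-\tfrac89\gamma)I-\tfrac89J .$$
Since $J$ is nilpotent, this point is an attractor.

By Proposition 1, a further small perturbation makes all fixed points nondegenerate, and hence finite in number. We obtain a matrix $W_c$ with $\|W_c-W_T\|<\varepsilon/2$. It has an attractor $w^*$ that satisfies the starting inequalities of Lemma 3 strictly. Let $C$ be its number of fixed points.

Now suppose six neurons of a larger network have incoming weights within $\varepsilon/2$ of $[W_c,0]$. Because $|\sigma|<1$ on the real line, (1) implies that every path in every real fiber satisfies (8) on those neurons. Components of real analytic sets are path connected. Lemma 3 and the oddness of $\sigma$ therefore give the following property.

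(∗) If a fixed point has these six coordinates sufficiently close to $w^*$, then $u_0>0$ on its whole component, in every real fiber. If they are sufficiently close to $-w^*$, then $u_0<0$ on its whole component.

*Part (b).* The block diagonal matrix with $m$ copies of $W_c$ has the $2^m$ attractors $(\pm w^*,\dots,\pm w^*)$. They persist under small perturbations. By (∗), applied to each block, no two of them share a component of any real fiber.

*Part (a).* Let $\pm w_1,\dots,\pm w_k$ be the nonzero fixed points of the core, with $w_1=w^*$. Choose $\theta\in\mathbb R^6$ so that the numbers $t_j=\theta^Tw_j$ are nonzero and have distinct moduli.

The functions $s\mapsto\sigma(st_j)$ are linearly independent, as in [20]. Indeed, in any nontrivial combination, the term with the largest $|t_j|$ has a pole that no other term cancels. Hence there are numbers $s_l,\gamma_l$, for $1\le l\le k$, such that $\sum_l\gamma_l\sigma(s_lt_j)$ equals 1 for $j=1$ and 0 otherwise.

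Add $k$ neurons with inputs $s_l\theta^Tv_{\rm core}$, and let $g$ denote the combination of their activities with coefficients $\gamma_l$. At a fixed point, $g=\pm1$ if the core is at $\pm w^*$, and $g=0$ otherwise.

For a large constant $L$, add one neuron with update
$$z\mapsto\sigma(-2z+Lg).$$
It has a unique, nondegenerate steady state for each $g$. Its multiplier is $-2$ when $g=0$, and is close to 0 when $g=\pm1$. Set $n_0=7+k$. If $N-n_0$ is odd, add a second copy of this neuron.

Finally, add $m$ pairs of neurons, each with update
$$z_1\mapsto\sigma(3z_1-3z_2+3g),\qquad z_2\mapsto\sigma(3z_1-3z_2+Lg).$$
When $g=0$, a steady state has $z_1=z_2=0$, and the Jacobian of the update is nilpotent. When $g=\pm1$ and $L\to\infty$, the update converges in $C^1$ on $[-1,1]^2$ to one whose steady states satisfy $z_2=\pm1$ and $z_1=\sigma(3z_1)$. For large $L$, the pair therefore has exactly three steady states. All are nondegenerate, and two are attractors.

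The Jacobian of the full network is block triangular, so all of its fixed points are nondegenerate. There are $2\cdot3^m$ fixed points with the core at $\pm w^*$, of which $2\cdot2^m$ are attractors. There are $C-2$ others, and each has the eigenvalue $-2$.

All fixed points lie in the compact cube $[-1,1]^N$. Their number, and these attraction and instability properties, therefore persist in an open neighborhood of the weight matrix. Shrink this neighborhood so that (∗) applies. The origin has $u_0=0$, so no real fiber joins it to a fixed point with the core near $\pm w^*$. Only the $C-2$ remaining unstable fixed points can be reached. □
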